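# On the Value of Unpaired Location Information in Monte Carlo Integration

Claude

*Autonomous unpublished manuscript*

Monte Carlo estimators that beat the rate $n^{-1/2}$ by reweighting use two kinds of information: where the sample points fell, and which function value belongs to which point. We ask what the first is worth without the second. The integrand lies in a Hölder ball of smoothness $s$ on $[0,1]^d$, with no shape constraint, and $n$ independent uniform locations and their values are observed as two unordered lists. There is a threshold at $s=d$. If $s\le d$, no estimator improves on the sample mean, in the minimax sense, by more than a power of $\log n$, even when the values are exact. If $s>d$, an explicit estimator has root mean squared error of order at most $n^{1/2-s/d}$, and it recovers the integrand itself at rate $n^{1-s/d}$, both up to logarithms. These rates are optimal up to logarithms when the values may carry centered errors of size $n^{-s/d}$, a size that is harmless for paired data. In that model, losing the pairing costs exactly $d$ derivatives.

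(*Simulation; Monte Carlo Methods; Numerical Integration; Broken Samples; Unlinked Regression*)

## 1. Introduction

DiCiccio and Glynn (1995) showed that the slow convergence of naive Monte Carlo integration comes from discarding the locations of the function evaluations. For a twice continuously differentiable integrand on the unit interval, they obtained the rate $n^{-2}$ by weighting each value according to the spacings around its location. They also asked how useful such information can be in higher dimensions.

Their estimator uses the locations twice. The set of locations determines the weights, and the pairing of locations with values determines which value receives which weight. The sample mean needs neither. The two ingredients can come apart: the locations may be recoverable from a seed while the values have been sorted, pooled or stripped of identifiers. In statistics, such data are called a broken sample.

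Unpaired locations might seem useless, since without monotonicity or a parametric model nothing obvious ties a value to a point. We show that smoothness alone provides the tie once the number of derivatives exceeds the dimension. At or below that threshold, we construct random smooth integrands for which the list of values is asymptotically independent of the list of locations. For twice differentiable integrands, unpaired locations therefore give the rate $n^{-3/2}$, up to logarithms, when $d=1$. They give no polynomial gain in the minimax rate for any $d\ge2$.

## 2. Description of the Main Results

Fix $d\ge1$ and $s>0$, and put $\beta=s/d$ and $m=\lceil s\rceil-1$. Let $\mathcal F$ consist of the functions on $[0,1]^d$ whose partial derivatives of order at most $m$ are bounded by one, and whose derivatives of order $m$ are Hölder continuous with exponent $s-m$ and constant one. The letters $c$ and $C$ denote positive constants that depend only on $s$ and $d$ and may change from line to line. We wish to estimate

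$$\alpha=\int_{[0,1]^d}f(u)\,du .$$

Let $(U_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $U_i$ uniform on the cube and

$$E(Y_i\mid U_i)=f(U_i),\qquad |Y_i-f(U_i)|\le\tau. \tag{2.1}$$

The case $\tau=0$ is that of exact evaluations. A positive $\tau$ allows, for example, unbiased rounding. The simulator sees only the two multisets

$$\mathcal U=\{U_1,\dots,U_n\},\qquad \mathcal Y=\{Y_1,\dots,Y_n\}.$$

Define the minimax errors of integration and of recovery by

$$e_n(\tau)=\inf_{\hat\alpha}\sup\,\{E(\hat\alpha-\alpha)^2\}^{1/2},\qquad R_n(\tau)=\inf_{\hat f}\sup\,\{E\|\hat f-f\|_\infty^2\}^{1/2}.$$

The infima are over all estimators based on $(\mathcal U,\mathcal Y)$. The suprema are over $f\in\mathcal F$ and all laws satisfying (2.1). For $\tau\le1$, the sample mean and the zero function give $e_n(\tau)\le2n^{-1/2}$ and $R_n(\tau)\le1$.

Suppose that $s>d$. Divide $[0,1]^d$ into $K=\lfloor(n/(C_1\log n))^{1/d}\rfloor^d$ congruent closed cubes, and put $\epsilon=C_0K^{-\beta}$. For a suitable $C_0\ge1$, rounding Taylor coefficients gives each cube $Q$ a list $\mathcal P_Q$ of polynomials of degree at most $m$, such that every $f\in\mathcal F$ is within $\epsilon$ of one of them on $Q$. The list has at most $n^{C_2}$ members, where $C_2$ does not depend on $C_1$. Take $C_1=2(1+C_2+2\beta)$.

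Let $\mathcal N$ be the set of real numbers within $2\epsilon$ of $\mathcal Y$. Write $|\cdot|$ for the Lebesgue measure of a set, and let $c_0$ be the constant in Lemma 1 of the Appendix. We use three definitions.

- A polynomial $p\in\mathcal P_Q$ *fits* if $p(u)\in\mathcal N$ for every $u\in\mathcal U\cap Q$.
- A compact interval $J$ is *crowded* if it meets $\mathcal N$ and $|J\cap\mathcal N|\ge c_0|J|$.
- A cube $Q$ is *resolved* if some fitting polynomial has a range $p(Q)$ that is not crowded. In that case, let $p_Q$ be the first such polynomial in the list.

Let $\mathcal B$ be the closed $\epsilon$-neighborhood of the union of all crowded intervals, and put

$$\phi(y)=|\mathcal B\cap(-\infty,y]|,\qquad \chi(y)=y-\phi(y).$$

On a resolved cube set $\hat f=\chi\circ p_Q$. On each connected component of the union of the unresolved cubes, let $\hat f$ be the constant $\chi(p_Q(u))$, where $u$ is a point that the component shares with a resolved cube $Q$. Either definition may be used on common faces. If no cube is resolved, set $\hat f=\chi(\min\mathcal Y)$. The estimator of the integral is

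$$\hat\alpha=\int\hat f(u)\,du+\frac1n\sum_{i=1}^n\phi(Y_i). \tag{2.2}$$

Finally, truncate both $\hat\alpha$ and $\hat f$ to $[-1,1]$.

The idea is to split $f$ according to its values, as $\chi\circ f+\phi\circ f$. Where the observed values are sparse, a wrong polynomial is unlikely to fit, and so $\chi\circ f$ can be reconstructed. The crowded values occupy little total length, so $\phi\circ f$ has a small range and its sample mean is accurate. Only polynomially many candidates are examined, and no permutations are searched.

**Theorem 1.** *Suppose that $s>d$ and $0\le\tau\le n^{-s/d}$. For all sufficiently large $n$, the estimators above give*

$$e_n(\tau)\le C\,n^{1/2-s/d}(\log n)^{s/d},\qquad R_n(\tau)\le C\,n^{1-s/d}(\log n)^{s/d}. \tag{2.3}$$

*Moreover, if $f\in\mathcal F$ is fixed and its gradient has no zeros, then with probability tending to one every cube $Q$ is resolved and $|p_Q-f|\le C(\log n/n)^{s/d}$ on $Q$.*

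**Theorem 2.** *Let $d\ge1$ and $s>0$, and put $a_n=\min(1,n^{1-s/d})$. For all sufficiently large $n$,*

$$e_n(n^{-s/d})\ge\frac{a_n}{\sqrt n\,(\log n)^{C}},\qquad R_n(n^{-s/d})\ge\frac{a_n}{(\log n)^{C}}, \tag{2.4}$$

*and*

$$e_n(0)\ge\frac{a_n^2}{\sqrt n\,(\log n)^{C}},\qquad R_n(0)\ge\frac{a_n^2}{(\log n)^{C}}. \tag{2.5}$$

Both theorems are proved in the Appendix. Since $a_n=1$ when $s\le d$, they have the following consequence for exact evaluations.

**Corollary.** *Let $\tau=0$. There is an $\eta>0$ with $e_n(0)=O(n^{-1/2-\eta})$ if and only if $s>d$. Likewise, there is an $\eta>0$ with $R_n(0)=O(n^{-\eta})$ if and only if $s>d$.*

For $\tau=n^{-s/d}$, bounds (2.3) and (2.4), together with the sample mean, determine the exponent for all $s$ and $d$. Up to logarithmic factors, the minimax integration errors compare as follows.

| Information retained | Error |
|---|---|
| Values only | $n^{-1/2}$ |
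| Values and locations, unpaired | $n^{-1/2-(s-d)_+/d}$ |
| Values and locations, paired | $n^{-1/2-s/d}$ |

The first line follows from a standard two-point argument. The last is the rate of Bakhvalov (1959). For its attainment from independent uniform points, see Krieg et al. (2022) and Leluc et al. (2025); weighted rules of this kind go back to Yakowitz et al. (1978). Errors of size $n^{-s/d}$ leave that exponent unchanged, because they are no larger than the error of a local polynomial control variate. Blanchet et al. (2023) study this dependence on the noise level.

The nearest earlier work on the middle line concerns regression without correspondences. DeGroot and Goel (1980) and Bai and Hsing (2005) studied parametric broken samples. Unnikrishnan et al. (2018) proved that a vector in a finite-dimensional space is determined by sufficiently many unlabeled random linear measurements. The nonparametric results known to us, such as those of Rigollet and Weed (2019) and Balabdaoui et al. (2021), rely on monotonicity, under which the marginal distributions identify the function. In $\mathcal F$ they do not, and Theorem 1 instead uses the particular configuration of the sample. We know of no earlier rates for unpaired data under smoothness alone.

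Two ideas in the proof of Theorem 2 are borrowed. The expansion of a squared likelihood ratio over the cycles of a permutation is standard for broken samples (Bai and Hsing 2005, Jiao et al. 2025). Lemma 3 is a form of local nondeterminism, a property introduced by Berman (1973) to study local times. The new step combines this property with an exactly prescribed distribution of values, which allows each cycle to be opened at a single point. The threshold $s=d$ then appears as the point at which $|x|^{-s}$ ceases to be locally integrable.

## 3. Conclusions

When the dimension is at least the smoothness, any polynomial gain in the minimax rate depends on knowing which value belongs to which location. When the smoothness is larger, the sample reveals enough of the pairing to beat the Monte Carlo rate and to reconstruct the integrand.

Two questions remain open. The logarithmic factors are not determined. Also, for exact values and $s>d$, the lower bound (2.5) does not match (2.3). In that range, we have proved (2.2) optimal, up to logarithms, only among estimators that tolerate errors of size $n^{-s/d}$.

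## Appendix

### A.1. Proof of Theorem 1

Write $\|\cdot\|_Q$ for the supremum norm on $Q$. Note that $m\ge1$, because $s>d$.

**Lemma 1.** *There is a $c_0\in(0,1)$ with the following properties. Let $U$ be uniform on a cube $Q$, let $p\neq0$ be a polynomial of degree at most $m$, and let $S\subset\mathbb R$ be a Borel set. Then*

(a) $\Pr(|p(U)|\le c_0\|p\|_Q)\le2^{-7}$;

(b) *if $|S\cap p(Q)|<c_0|p(Q)|$, then $\Pr(p(U)\in S)\le2^{-7}$.*

PROOF. We may take $Q=[0,1]^d$. The polynomials of norm one form a compact set, and each vanishes only on a null set. Hence there is a $c\in(0,1)$ such that $\Pr(|p(U)|\le c\|p\|_Q)\le2^{-8}$ for all $p\ne0$.

For (b), normalize so that $|p(Q)|=1$. Some partial derivative satisfies $\|\partial_jp\|_Q\ge1/d$, and so $|\partial_jp|>c/d$ outside a set of measure at most $2^{-8}$. On any line parallel to the $j$th axis, $p$ is constant or at most $m$-to-one. The points of $Q$ on that line with $p\in S$ and $|\partial_jp|>c/d$ therefore have total length at most $md\,|S\cap p(Q)|/c$. Take $c_0=2^{-8}c/(md)$. ∎

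For each $Q$, fix $p_Q^*\in\mathcal P_Q$ with $\|p_Q^*-f\|_Q\le\epsilon$. Since $\tau\le\epsilon$, this polynomial always fits.

**Lemma 2.** *With probability at least $1-n^{-2\beta}$, for every $Q$, every fitting $p\in\mathcal P_Q$ whose range is not crowded satisfies $\|p-p_Q^*\|_Q\le4\epsilon/c_0$.*

PROOF. Fix $Q$ and $p$ with $\|p-p^*_Q\|_Q>4\epsilon/c_0$. Condition on the set of indices $i$ with $U_i\in Q$, and let $q$ be its size.

If $p$ fits, each of these indices has a partner $j(i)$ with $|p(U_i)-Y_{j(i)}|\le2\epsilon$. Join $i$ to $j(i)$ whenever $j(i)$ is a different member of the index set. A graph in which each vertex has at most one outgoing edge is 3-colorable. Thus there is a subset $I$ with at least $q/3$ members such that each $i\in I$ has $j(i)=i$ or $j(i)\notin I$.

Now fix a subset $I$ of this size, and condition also on all pairs with indices outside $I$. Let $\mathcal N'\subset\mathcal N$ be the $2\epsilon$-neighborhood of their values. If $p(Q)$ is not crowded, then either $p(Q)$ misses $\mathcal N'$ or $|p(Q)\cap\mathcal N'|<c_0|p(Q)|$. This last property is determined by the conditioning, and we may assume that it holds. For $I$ to arise as above, each $i\in I$ must satisfy

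$$p(U_i)\in\mathcal N'\quad\text{or}\quad |p(U_i)-p_Q^*(U_i)|\le4\epsilon .$$

These events are conditionally independent, and by Lemma 1 each has probability at most $2^{-6}$. Summing over the at most $2^q$ choices of $I$ gives the bound $2^q2^{-2q}=2^{-q}$.

Since $q$ is binomial, $E2^{-q}\le e^{-n/(2K)}\le n^{-C_1/2}$. There are at most $n^{1+C_2}$ pairs $(Q,p)$, and the lemma follows. ∎

We next bound $|\mathcal B|$. Any finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence the union of the crowded intervals has measure at most $2|\mathcal N|/c_0\le8n\epsilon/c_0$. This union contains $\mathcal N$, and each of its components contains a point of $\mathcal Y$. It therefore has at most $n$ components, and

$$0\le\phi\le|\mathcal B|\le Cn\epsilon . \tag{A.1}$$

Both $\phi$ and $\chi$ are 1-Lipschitz.

Suppose that the event of Lemma 2 occurs. On each resolved cube, $\|p_Q-f\|_Q\le C\epsilon$. On an unresolved cube, the interval $p_Q^*(Q)$ is crowded, so the interval $f(Q)$ lies in $\mathcal B$ and $\chi\circ f$ is constant on $Q$. Thus $\chi\circ f$ is constant on each component of the union of the unresolved cubes. The definition of $\hat f$ now gives, before truncation,

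$$\|\hat f-\chi\circ f\|_\infty\le C\epsilon. \tag{A.2}$$

By (A.1), it follows that $\|\hat f-f\|_\infty\le Cn\epsilon$.

Let $F$ be the distribution function of $f(U_1)$, and let $F_n$ be the empirical distribution function of the $f(U_i)$. For every realization of $\mathcal B$,

$$\Big|\frac1n\sum_i\phi(f(U_i))-\int\phi\circ f\,\Big|=\Big|\int_{\mathcal B}(F-F_n)\,dy\Big|\le|\mathcal B|\,\|F_n-F\|_\infty .$$

Together with (A.1) and (A.2), this gives

$$|\hat\alpha-\alpha|\le C\epsilon+\tau+Cn\epsilon\|F_n-F\|_\infty .$$

The inequality $\Pr(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$ (Massart 1990) implies $E\|F_n-F\|_\infty^2\le1/n$. Truncation does not increase either error, and it bounds both by 2 on the exceptional event. Since $\epsilon\le C(\log n/n)^\beta$, we obtain (2.3).

Finally, suppose that $f$ is fixed and $\nabla f$ has no zeros. Locally, $f$ is then monotone in some coordinate with slope bounded away from zero,. Hence $f(U_1)$ has a bounded density, and for large $n$ each interval $J=p_Q^*(Q)$ has length at least $c_fK^{-1/d}\ge c_f(\log n)/n$. By the Chernoff bound, with probability tending to one, each of these $K$ intervals has at most $C_fn|J|$ values within $2\epsilon$ of it. Then $|J\cap\mathcal N|\le4C_fn\epsilon|J|$. Since $n\epsilon\to0$, none of the intervals is crowded for large $n$. Every cube is therefore resolved, and Lemma 2 completes the proof. ∎

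### A.2. Proof of Theorem 2

Throughout, $n$ is large. Put

$$\Lambda=\lceil\log n\rceil,\qquad H=2\Lambda^6,\qquad\gamma=\Lambda^{-4}.$$

Let $\sigma=r_0^d$ be the largest power of $2^{-d}$ not exceeding $n^{-1}$ when proving (2.4), or $n^{-2}$ when proving (2.5). We work on the torus $\mathbb X=(\mathbb R/H\mathbb Z)^d$, with the maximum distance $|\cdot|$, and on the circle $\mathbb T=\mathbb R/\mathbb Z$. Integrals over both are taken with respect to uniform *probability* measure. Let $e_1$ be the first coordinate vector, and let $e=(H/2)e_1$.

**Step 1: A random phase with an exactly uniform distribution.** Fix a smooth function $\psi$ with $0\le\psi\le1$, equal to one on $[-1,1]^d$ and supported in $[-2,2]^d$. For dyadic $r\in[r_0,1]$ and $v$ in the grid $r\mathbb Z^d$ on $\mathbb X$, put

$$\Psi_{r,v}(w)=\psi\Big(\frac{w-v}r\Big)-\psi\Big(\frac{w-v-e}r\Big).$$

With independent coefficients $\theta_{r,v}$, uniform on $[-1,1]$, define

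$$g=\gamma\sum_{r,v}r^d\,\theta_{r,v}\Psi_{r,v}.$$

There are $O(\Lambda)$ scales. Hence, for every choice of the coefficients,

$$g(w+e)=-g(w),\qquad\|g\|_\infty\le C\gamma,\qquad\operatorname{Lip}(g)\le\lambda:=C\Lambda^{-3}.$$

Thus $G(w)=w+g(w)e_1$ is a diffeomorphism of $\mathbb X$. Let $W=G^{-1}$, let $W_1$ be its first coordinate, and define

$$\Phi(x)=\Lambda^7W_1(x)\bmod1,\qquad x^*=G(W(x)+e).$$

The map $x\mapsto x^*$ is an involution with Jacobian at most 2. It satisfies $\Phi(x^*)=\Phi(x)$ and $|x^*-x-e|\le1$.

For any bounded $h$ on $\mathbb T$,

$$\int h(\Phi(x))\,dx=\int h(\Lambda^7w_1)\,(1+\partial_1g(w))\,dw=\int h, \tag{A.3}$$

because translation by $e$ changes the sign of $\partial_1g$ and preserves $h(\Lambda^7w_1)$.

Let $\ell(x,\cdot)$ be the density on $\mathbb T$ of $\Phi(x)+\sigma Z$, where $Z$ is uniform on $[-1,1]$. Then $\ell\le1/\sigma$. By (A.3), $\ell$ is *doubly stochastic*, meaning that it is nonnegative and integrates to one in either argument. The same change of variables shows that, for every $y$ and every ball $D$ of radius 18,

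$$\int_D\ell(x,y)\,dx\le CH^{-d}. \tag{A.4}$$

**Step 2: A conditional density bound.** For a sufficiently large constant $C$, put

$$\kappa(x)=C\max(|x|,r_0)^{-d}\,1\{|x|<8\}.$$

Then $\delta_0:=\int\kappa\le C\Lambda H^{-d}\le C\Lambda^{-5}$.

**Lemma 3.** *Fix $(x_i,y_i)\in\mathbb X\times\mathbb T$ for $0\le i\le N$, and put $V=\prod_{i=1}^N\ell(x_i,y_i)$. Then*

$$E[\ell(x_0,y_0)V]\le E\Big[\Big(1+C\Lambda^{-3}+\sum_{i=1}^N\{\kappa(x_0-x_i)+\kappa(x_0-x_i^*)\}\Big)V\Big].$$

PROOF. Put $w_i=W(x_i)$ for $i\ge1$, and call $(r,v)$ *touched* if $\Psi_{r,v}(w_i)\ne0$ for some $i\ge1$. Changing untouched coefficients preserves the equations $G(w_i)=x_i$. It therefore preserves the $w_i$, the $x_i^*$, the variable $V$, and the touched set itself. Consequently, given the touched set and its coefficients, the other coefficients are still independent and uniform. We condition on this information, and let $\rho$ be the distance from $x_0$ to $\{x_i,x_i^*:i\ge1\}$. Any bound on the conditional density of $\Phi(x_0)$ is also a bound on the conditional mean of $\ell(x_0,y_0)$.

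Suppose that $(r,v)$ is untouched, and fix all the other coefficients. Whenever $|W(x_0)-v|\le r$, the number $t=W_1(x_0)$ solves

$$(x_0)_1=t+\gamma r^d\theta_{r,v}+\tilde g(t), \tag{A.5}$$

where $\tilde g$ is a fixed $\lambda$-Lipschitz function. On this region, the density of $t$ is therefore at most $(1+\lambda)/(2\gamma r^d)$.

First let $\rho\ge8$. Take $r=1$ and a grid point $v$ nearest to $x_0$. Since $\|g\|_\infty\le1/2$, this index is untouched and (A.5) always applies. As $\theta_{1,v}$ varies, $t$ ranges over an interval of length at most $2\gamma/(1-\lambda)$. The density of $\Lambda^7t\bmod1$ is therefore at most

$$\Big(1+\frac{2\gamma\Lambda^7}{1-\lambda}\Big)\frac{1+\lambda}{2\gamma\Lambda^7}\le1+C\Lambda^{-3}.$$

Next let $8r_0\le\rho<8$, and take the largest dyadic $r\le\rho/8$. Every attainable value of $W(x_0)$ is at distance at least $\rho/2\ge4r$ from all the points $w_i$ and $w_i+e$. Its nearest grid point at scale $r$ is therefore untouched. Applying (A.5) in each grid cell bounds the conditional density of $W_1(x_0)$ by $C/(\gamma r^d)$ everywhere. This variable is confined to an interval of length $C\gamma$, and $\gamma\Lambda^7\ge1$. Hence the density of $\Phi(x_0)$ is at most $Cr^{-d}\le C\rho^{-d}$.

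Finally, if $\rho<8r_0$, use $\ell\le r_0^{-d}$. In the last two cases, the bound is dominated by one of the terms involving $\kappa$. ∎

**Step 3: Opening one cycle at a time.** Let $\ell'$ be an independent copy of $\ell$. Let $P$ be the operator on $L^2(\mathbb T)$ with the bounded doubly stochastic kernel

$$P(y,y')=\int\ell(x,y)\,\ell'(x,y')\,dx .$$

Traces below denote the cyclic integrals of kernels. Call each of the nonnegative variables

$$\operatorname{tr}P^j\quad(1\le j<2\Lambda),\qquad\operatorname{tr}(PP^*)^\Lambda$$

a *loop*.

**Lemma 4.** *There is a $\delta=C\Lambda^{-3}$ such that any product of $q$ loops, with repetitions allowed, has expectation at most $\prod_{i=1}^q(1+i\delta)$.*

PROOF. Condition on $\ell'$. A product of $q-1$ loops is the integral, against a nonnegative measure not depending on $\ell$, of products

$$V=\prod_{i=1}^N\ell(z_i,y_i'),\qquad N\le2\Lambda q .$$

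By induction, it suffices to prove, for each such $V$ with fixed arguments and each loop $t$, that

$$E[tV]\le(1+Cq\Lambda^{-3})\,EV. \tag{A.6}$$

We may assume that $EV>0$. Note that $N\delta_0\le Cq\Lambda^{-4}$.

*The loops $\operatorname{tr}P^j$.* Consider more generally

$$t=\int\prod_{i=1}^j\ell(x_i,y_i)\,b_i(x_i,y_{i+1})\,dx\,dy,\qquad y_{j+1}=y_1, \tag{A.7}$$

where the $b_i$ are arbitrary nonrandom doubly stochastic kernels. The choice $b_i=\ell'$ gives $\operatorname{tr}P^j$. Let $u_j$ be the supremum of $E[tV]/EV$ over these kernels.

Apply Lemma 3 to remove the factor $\ell(x_1,y_1)$. For each realization of $\ell$, the remaining factors of (A.7) form the probability density of a Markov chain

$$x_1,\ y_2,\ x_2,\ \dots,\ x_j,\ y_1,$$

with $x_1$ uniform. The constant term in Lemma 3 and the terms involving the $z_i$ thus contribute at most $(1+C\Lambda^{-3}+2N\delta_0)EV$.

Consider the term $\kappa(x_1-x_i)+\kappa(x_1-x_i^*)$, where $2\le i\le j$. Integrate out the variables that follow $x_i$ in the chain. Apart from $\kappa$, the variable $x_i$ then occurs only in $\ell(x_i,y_i)$, which equals $\ell(x_i^*,y_i)$. The substitution $x_i\mapsto x_i^*$ shows that the second summand contributes at most twice as much as the first. In the first, integration over $x_1$ produces $\delta_0$ times the kernel

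$$b(x_i,y_2)=\delta_0^{-1}\int\kappa(x_1-x_i)\,b_1(x_1,y_2)\,dx_1 .$$

This kernel is nonrandom and doubly stochastic, so what remains has the form (A.7), with length $i-1$. Therefore

$$u_j\le1+C\Lambda^{-3}+2N\delta_0+3\delta_0\sum_{i=1}^{j-1}u_i .$$

It follows that $u_j\le(1+C\Lambda^{-3}+2N\delta_0)(1+3\delta_0)^{j-1}$, which gives (A.6) for $j<2\Lambda$.

*The loop $\operatorname{tr}(PP^*)^\Lambda$.* This is an integral over a cycle of $2\Lambda$ locations $x_a$, alternating with $2\Lambda$ points of $\mathbb T$. Each location is joined to one adjacent point by a factor $\ell$ and to the other by a factor $\ell'$. Deleting the factor $\ell$ at $x_a$ leaves the density of a Markov chain that starts from a uniform $x_a$ and passes through all the other variables.

Let $\Delta(x,x')=\min(|x-x'|,|x-x'-e|)$, which satisfies the triangle inequality. By (A.4), each new location of the chain is within $\Delta$-distance 18 of a specified earlier one with conditional probability at most $CH^{-d}$. Call $x_a$ *isolated* if $\Delta(x_a,x_i)>9$ for all $i\ne a$. In that case $\kappa(x_a-x_i)=\kappa(x_a-x_i^*)=0$ for all $i\ne a$. Divide the domain of integration into three parts.

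(i) Where $x_1$ is isolated, apply Lemma 3 at $x_1$. The contribution is at most $(1+C\Lambda^{-3}+2N\delta_0)EV$.

(ii) Where $x_1$ is not isolated but some $x_a$ is, apply Lemma 3 at $x_a$. Under the resulting chain, $x_1$ fails to be isolated with probability at most $C\Lambda H^{-d}$. Summing over $a$ gives at most

$$2\Lambda(C\Lambda H^{-d}+2N\delta_0)\,EV\le Cq\Lambda^{-3}EV.$$

(iii) Where no location is isolated, bound the factor $\ell$ at $x_1$ by $1/\sigma$. Call a location *new* if no earlier location of the chain is within $\Delta$-distance 18 of it. New locations are more than 18 apart, and each has another location within distance 9. These neighbors are distinct and are not new. Hence at least $\Lambda$ locations are not new. A union bound over their indices shows that the contribution is at most

$$\sigma^{-1}4^\Lambda(C\Lambda H^{-d})^\Lambda\,EV\le n^3(C\Lambda^{-5})^\Lambda\,EV\le\Lambda^{-3}EV .$$

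Adding the three parts proves (A.6). ∎

**Step 4: The two lists are asymptotically independent.** Put $X_i=HU_i$ and $T_i=\Phi(X_i)+\sigma Z_i$. Here the $Z_i$ are uniform on $[-1,1]$, and $\Phi$, the $U_i$ and the $Z_i$ are all independent.

**Lemma 5.** *The joint law of the multisets $\{X_i\}$ and $\{T_i\}$ is within total variation distance $C\Lambda^{-1/2}$ of that of two independent uniform samples of size $n$.*

PROOF. List the $T_i$ in uniformly random order. The joint density of the two lists is

$$L(x,y)=E\,\frac1{n!}\sum_\pi\prod_{i=1}^n\ell(x_i,y_{\pi(i)}).$$

Squaring and integrating gives

$$\int L^2=\frac1{n!}\sum_\pi E\prod_{\text{cycles }\omega\text{ of }\pi}\operatorname{tr}P^{|\omega|},$$

where $|\omega|$ is the length of the cycle. Since $P$ has operator norm one, Hölder's inequality for Schatten norms gives $\operatorname{tr}P^j\le\operatorname{tr}(PP^*)^\Lambda$ for $j\ge2\Lambda$. By Lemma 4,

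$$\int L^2\le E\prod_{i=1}^q(1+i\delta),$$

where $q$ is the number of cycles of a uniform permutation.

The product on the right is the $q$th moment of a gamma variable $\Gamma$ with shape $1+1/\delta$ and scale $\delta$. Also, for $z\ge0$,

$$Ez^q=\prod_{i=1}^n\Big(1+\frac{z-1}i\Big)\le e^{(z-1)\nu},\qquad\nu=\sum_{i=1}^n\frac1i\le2\Lambda .$$

Consequently,

$$\int L^2\le Ee^{(\Gamma-1)\nu}=e^{-\nu}(1-\delta\nu)^{-1-1/\delta}\le1+C/\Lambda .$$

Since $\int L=1$, the Cauchy–Schwarz inequality completes the proof. ∎

**Step 5: Admissible integrands.** For each fixed $j\ge1$, the derivatives of $g$ of order $j$ are bounded by a constant times

$$\gamma\sum_rr^{d-j}\le r_0^{-(j-d)_+}.$$

Differentiate the identity $DW=(DG\circ W)^{-1}$ repeatedly. A derivative of $W$ of order $j$ is then a finite sum of products of bounded factors and derivatives of $g$ of orders $j_i\ge2$, where $\sum_i(j_i-1)=j-1$. This relation implies $\sum_i(j_i-d)_+\le(j-d)_+$. Hence the derivatives of $W$ of order $j$ are also $O(r_0^{-(j-d)_+})$.

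Let $h$ be a smooth function on $\mathbb T$ whose derivatives through order $m+1$ are bounded by a constant. By the chain rule, the derivatives of $u\mapsto h(\Phi(Hu))$ of order $j\le m+1$ are at most $\Lambda^Cr_0^{-(j-d)_+}$. Because $d$ is an integer, interpolation between the orders $m$ and $m+1$ bounds the Hölder norm by $\Lambda^Cr_0^{-(s-d)_+}$. Put

$$A=\Lambda^{-C_3}\sigma^{(\beta-1)_+},$$

with $C_3$ sufficiently large.

For (2.4), take

$$f_h(u)=\frac A2\int_{-1}^1h(\Phi(Hu)+\sigma z)\,dz,\qquad Y_i=A\,h(T_i).$$

For each realization of $\Phi$, we have $f_h\in\mathcal F$ and $E(Y_i\mid U_i)=f_h(U_i)$. Moreover $|Y_i-f_h(U_i)|\le CA\sigma\le n^{-\beta}$, so (2.1) holds. In this case $A\ge a_n\Lambda^{-C}$.

For (2.5), we build the noise into the integrand. Put $\psi_v(x)=\psi((x-v)/r_0)$ for $v$ in the finest grid. Let the $\xi_v$ be independent standard normal variables, let $\mathsf N$ be their distribution function, and define

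$$Z(x)=2\,\mathsf N\Big(\sum_v\xi_v\psi_v(x)\Big/\Big(\sum_v\psi_v(x)^2\Big)^{1/2}\Big)-1 .$$

Each $Z(x)$ is uniform on $[-1,1]$, and values at points more than $4r_0$ apart are mutually independent. All the $X_i$ are this far apart except with probability at most $n^2(8r_0/H)^d=o(1)$. Thus the conclusion of Lemma 5 holds, with distance $o(1)$, when $Z_i$ is replaced by $Z(X_i)$. Take

$$f_h(u)=A\,h\big(\Phi(Hu)+\sigma Z(Hu)\big),\qquad Y_i=f_h(U_i).$$

With probability $1-o(1)$, all $|\xi_v|\le\Lambda$. On this event the derivatives of $\sigma Z$ of order $j$ are $O(\Lambda^jr_0^{d-j})$, and the chain rule again gives $f_h\in\mathcal F$. In this case $A\ge a_n^2\Lambda^{-C}$.

Both constructions have the following two properties. First,

$$\|f_h-A\,h(\Phi(H\,\cdot))\|_\infty\le CA\sigma. \tag{A.8}$$

Second, after averaging over the random integrand, the law of $(\mathcal U,\mathcal Y)$ is within $o(1)$ of a reference law $\mu_h$. Under $\mu_h$, the locations form a uniform sample, and the values form an *independent* sample from the law of $Ah(T)$, with $T$ uniform on $\mathbb T$.

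**Step 6: Reduction to testing.** For integration, take

$$h_\pm(t)=\cos\{2\pi(t\pm\eta\sin2\pi t)\},\qquad\eta=cn^{-1/2}.$$

The variables $T\pm\eta\sin2\pi T$ have densities $1+O(\eta)$ on $\mathbb T$. The chi-square divergences of their $n$-fold product laws from the uniform law are thus at most $e^{Cn\eta^2}-1$. For small $c$, it follows that $\mu_{h_+}$ and $\mu_{h_-}$ are within $1/4$ in total variation. The two actual laws of the data are then within $1/2$.

On the other hand, $\int h_\pm=\mp\pi\eta+O(\eta^2)$. By (A.3) and (A.8), every realization satisfies

$$\int f_{h_+}\le-A\eta,\qquad\int f_{h_-}\ge A\eta .$$

Use the sign of $\hat\alpha$ as a test. Under one of the two laws, $|\hat\alpha-\alpha|\ge A\eta$ with probability at least $1/4$. Discarding the event $f_h\notin\mathcal F$ costs only $o(1)$. Some admissible integrand therefore has root mean squared error at least $A\eta/3$. This proves the bounds on $e_n$.

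For recovery, take $h(t)=\cos2\pi t$ and $\tilde h(t)=\cos4\pi t$, so that $\mu_h=\mu_{\tilde h}$. Let $\Phi$ and $\Phi'$ be any two realizations of the phase. Along each circle in the first coordinate direction, the map $2\Phi'\pm\Phi$ winds around $\mathbb T$ with speed $(2\pm1)\Lambda^7(1+O(\lambda))$. Its distribution therefore has density $1+O(\lambda)$, which implies

$$\int h(\Phi)\,\tilde h(\Phi')=O(\lambda).$$

By (A.3) and (A.8), every realization of $f_h$ is at $L^2$ distance at least $A/2$ from every realization of $f_{\tilde h}$. The same testing argument, using the family nearer to $\hat f$, gives a root mean squared error of at least $cA$ in $L^2$, and hence in the supremum norm. This proves the bounds on $R_n$. ∎
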